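# Minimum Total Heat Load Aerocapture in a Thin Atmosphere: Propellant Trade-Off, Singular Arcs, and Chattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convective heat load of an aerocapture is reduced by flying low, and the radiative heat load by flying high. This paper minimizes their sum globally, subject to a propellant allowance and to limits on peak loads. The setting is a single pass at a nonrotating spherical planet, with constant aerodynamic coefficients, supercircular exit, an entry angle inside a stated corridor, and a scale height $H$ small compared with the radius $R$. The bank angle may change instantaneously, or with rate and acceleration limits scaled with $H$. First, the limit as $H/R\to0$ of the trade-off between heat load and $\Delta V$ is found in closed form, for any smooth heat flux law. Second, for sufficiently small but nonzero $H/R$, every optimal trajectory follows a singular arc exactly, on compact speed ranges where the heat per unit of speed lost has a unique nondegenerate minimum inside the flight corridor and the allowance does not force lift-down flight. For the usual power laws, this arc keeps the ratio of radiative to convective flux constant up to $O(H/R)$. Third, where the arc ends inside the corridor, the optimal control switches infinitely often, both with instantaneous banking and with limited bank acceleration. No explicit threshold on $H/R$ is given.

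## Nomenclature

| Symbol | Meaning |
|---|---|
| $A$ | propellant allowance, m/s |
| $H$ | reference scale height, m |
| $\ell$ | lift-to-drag ratio |
| $N$ | order of the attitude model |
| $q$, $Q$ | heat flux, W/m², and heat load, J/m² |
| $r$, $R$, $r_a$ | radius, interface radius, and target apoapsis radius, m |
| $V$, $V_c$ | speed, and circular speed $\sqrt{\mu/R}$, m/s |
| $\gamma$, $\sigma$ | flight-path angle and bank angle, rad |
| $\delta$ | $\sqrt{H/R}$ |
| $\kappa$ | drag acceleration divided by $\rho V^2$, m²/kg |
| $\mu$ | gravitational parameter, m³/s² |
| $\rho$ | density, kg/m³ |
| $\rho_c$, $\rho_*$, $\rho_{\max}$ | ceiling, ridge, and floor densities, kg/m³ |

## I. Introduction

Aerocapture replaces most of an orbit insertion burn with a pass through the atmosphere. Its cost in mass consists of a heat shield, which grows with the heat load, and of the propellant for raising the periapsis. A mission designer therefore needs to know the least heat load that can be had for a given $\Delta V$.

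The available theory treats one cost at a time, and each time arrives at a bang-bang profile with one switch. Lift up followed by lift down is the profile for minimum $\Delta V$ [1,2]. Sigal and Guelman [3] obtained the reverse order for convective heat load. Zucchelli and Mooij [4] showed, with some approximations, that the order depends on whether the heat flux is superlinear or sublinear in density, so that radiative heating favors the minimum-$\Delta V$ profile. They also showed that the duration of the bank rotation matters for guidance. Their analysis leaves open the sum of convective and radiative heating, which is neither superlinear nor sublinear, as well as nonseparable fluxes in general.

This paper treats those cases when $H/R$ is small, a standard regime in analytical entry theory [5,6]. On Earth, $H/R$ is about $10^{-3}$. Under the assumptions of Section II, three results are established:

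- The limiting trade-off between heat load and $\Delta V$ is computed (Theorem 1). It takes place on an exponentially small scale of $\Delta V$.
- On speed ranges where the best density is nondegenerate, lies strictly inside the corridor, and is not excluded by the allowance, every global optimum flies an exact singular arc (Theorem 2). This holds with or without attitude constraints.
- Where that arc ends inside the corridor, the optimal control chatters, if banking is instantaneous or acceleration-limited (Theorem 3).

Several ingredients have precedents. Choosing the best altitude separately at each energy is the energy-state approximation, applied to entry heating by Chou, Ardema, and Bowles [7]. Here its error in altitude is proved to vanish identically along part of the flight. This is an exact turnpike property in the sense of [8]; see [9] for a comparison argument with nonsmooth costs. Chattering at singular arcs of even order goes back to Fuller [10] and to Kelley, Kopp, and Moyer [11], and is developed in [12,13]. The junction argument below follows that classical idea. The new point is that global aerocapture optima must contain such junctions.

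Section II sets up the problem. Section III derives the trade-off, and Section IV the structure of optimal trajectories. Section V specializes the results to convective plus radiative heating, and Section VI gives conclusions. One construction is deferred to the Appendix.

## II. Aerocapture Flight Dynamics

### A. Problem Statement

With $u=\cos\sigma$ and constants $\kappa,\ell>0$, the motion over a nonrotating spherical planet obeys

$$
\dot r=V\sin\gamma,\qquad \dot V=-\kappa\rho V^2-\frac{\mu}{r^2}\sin\gamma,\qquad V\dot\gamma=\ell\kappa\rho V^2u+\Big(\frac{V^2}{r}-\frac{\mu}{r^2}\Big)\cos\gamma. \tag{1}
$$

The density is $\rho=\varrho((R-r)/H)$. The profile $\varrho$ is any smooth, positive, unbounded function on $\mathbb R$ with positive derivative. The heat flux $q(\rho,V)$ is any smooth function, and $Q=\int q\,dt$. The orbital plane is unconstrained.

Let $\delta=\sqrt{H/R}$ and $t_H=\sqrt{HR}/V_c$. On Earth these are about $0.033$ and $28$ s. Three attitude models are considered, labeled by the derivative of altitude in which the control first appears:

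- $N=2$: $\sigma$ is any measurable function.
- $N=3$: $|\dot\sigma|\le\Omega_1/t_H$.
- $N=4$: $|\dot\sigma|\le\Omega_1/t_H$ and $|\ddot\sigma|\le\Omega_2/t_H^2$.

The constants $\Omega_1,\Omega_2>0$ are arbitrary, and the initial attitude is free. The last two models correspond to the two rotation models of [4].

A trajectory is *admissible* if it obeys the chosen attitude model and the following conditions:

1. It starts at $r=R$, with $V=V_0$ and $\gamma=-\arcsin(\delta p_0)$, where $p_0>0$.
2. It satisfies $r\le R$ and $\rho\le\rho_{\max}(V)$ throughout.
3. It ends at $r=R$, with $\dot r\ge0$, on an orbit of apoapsis radius $r_a>R$.

The bounded continuous function $\rho_{\max}$ is called the *floor*. It can represent limits on deceleration, peak heat flux, or altitude. As $\delta\to0$, only $H$ varies; all other data, including $p_0,\Omega_1,\Omega_2$, are fixed.

Let $\Delta V$ be the circularization burn at apoapsis, and $\Delta V_{\min}$ its minimum over admissible trajectories. Given an allowance $A\ge0$, a trajectory is *optimal* if it globally minimizes $Q$ among admissible trajectories with

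$$
\Delta V\le\Delta V_{\min}+A. \tag{2}
$$

Every Pareto-optimal trajectory is optimal for some $A$. The choice $A=V_c$ removes the restriction.

Define

$$
V_1=V_c\sqrt{\frac{2r_a}{r_a+R}}>V_c,\qquad \rho_c(V)=\frac{1-V_c^2/V^2}{\kappa\ell R}.
$$

The speed $V_1$ is that of a grazing exit. The *ceiling* $\rho_c$ is, to leading order, the least density at which full lift down can hold level flight.

**Assumption 1.** $V_0>V_1$, and $\varrho(0)<\rho_c(V)<\rho_{\max}(V)$ on $[V_1,V_0]$.

### B. Scaled Equations

Let $v=(V^2-2\mu/r+2\mu/R)^{1/2}$ be the speed that the vehicle would have at the interface with its current energy. In the scaled equations and in all proofs, $R=\mu=1$ and $\delta$ is sufficiently small. The letters $c,C$ denote positive constants independent of $\delta$ and of the trajectory. Set

$$
s=\ln\frac{V_0}{v},\qquad \theta=\frac s\delta,\qquad y=\int_0^{(1-r)/\delta^2}\kappa\varrho(x)\,dx.
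$$

Thus $y$ measures the mass of air between the vehicle and the interface. Write $P(y)=\kappa\rho$, so that $P_y=\varrho_x/\varrho>0$. Primes denote derivatives in $\theta$. Let $s_1=\ln(V_0/V_1)$ and $k(s)=1-v^{-2}$. Let $y_c(s)$ and $y_{\max}(s)$ be the values of $y$ at the densities $\rho_c(v)$ and $\rho_{\max}(v)$.

On admissible trajectories, the floor gives $0\le y<y_M$ for a constant $y_M>\max y_{\max}$. Hence $r=1+O(\delta^2)$. The energy decreases to a final value of at least $-1/r_a$, so $c\le v\le V_0$ and $V=v+O(\delta^2)$.

By Eq. (1), $|d\cos\gamma/dt|\le C|\dot r|$. Therefore $\cos\gamma$ changes by $O(\delta^2)$ on each maximal interval where $\dot r\ne0$. Every such interval starts at entry or at $\sin\gamma=0$, and so $\gamma=O(\delta)$ throughout.

With $a=v^2/V^2$, Eq. (1) is equivalent to

$$
y'=-a\frac{\sin\gamma}{\delta},\qquad \frac{\gamma'}{\delta}=a\Big[\ell u+\Big(\frac1r-\frac1{r^2V^2}\Big)\frac{\cos\gamma}{P}\Big],\qquad t_H\frac{d}{dt}=j\frac{d}{d\theta},
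$$

where $j=PV^3/v^2\in[c,C]$. In particular, $|y'|\le C$. Differentiating the first equation and eliminating $\gamma$ gives an exact scalar equation:

$$
y''=G(y,y',s)-B(y,y',s)(1+u),\qquad G=\ell-\frac{k(s)}{P(y)}+O(\delta^2),\qquad B=\ell+O(\delta^2). \tag{3}
$$

The remainders are smooth. They are $O(\delta^2)$ on compact sets, together with all their derivatives in $(y,y',s)$. The equation remains defined for $y$ slightly negative and $s$ slightly above $s_1$. The remainders are cut off for $|y'|$ above a large constant, which affects no trajectory used below. In this domain,

$$
G_y\ge c_0>0,\qquad G_{y'}=O(\delta^2),\qquad G(y_c,y',s)=O(\delta^2).
$$

The heat load is

$$
Q=\int F_\delta(y,s)\,ds,\qquad F_\delta=\frac{q(\rho,V)\,v^2}{PV^3}=F_0+O(\delta^2),\qquad F_0=\frac{q(\rho,v)}{Pv},
$$

and this estimate also holds for derivatives.

At exit, write $y'(\theta_f)=-p_f$, so that $\sin\gamma_f=\delta p_f$. Conservation of energy and angular momentum after exit turns the apoapsis condition into

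$$
\delta\theta_f=S(p_f):=s_1+\tfrac12\ln\Big(1+\frac{\delta^2p_f^2}{r_a^2-1}\Big), \tag{4}
$$

and gives $\Delta V=r_a^{-1/2}-r_a^{-1}V_0e^{-S(p_f)}(1-\delta^2p_f^2)^{1/2}$. For $p_f$ in a compact subset of $(0,\infty)$, it follows that

$$
c\delta^2\le d(\Delta V)/dp_f\le C\delta^2. \tag{5}
$$

The following **maximum principle** is used repeatedly. If $w'$ is Lipschitz and $w''\le\alpha w+\beta w'$ almost everywhere, with $\alpha\ge c_0$ and $\beta$ bounded, then $w$ has no negative interior minimum. Indeed, $w''$ would be negative near such a point.

### C. Entry Corridor

Setting $\delta=0$ in Eq. (3) gives the equation of the initial pull-out:

$$
y''=-\ell u-\frac{k(0)}{P(y)},\qquad y(0)=0,\qquad y'(0)=p_0,\qquad j=V_0P(y). \tag{6}
$$

**Assumption 2.** For some bank history that obeys the attitude model and is eventually constant, the solution of Eq. (6) stays in $(0,y_{\max}(0))$ for $\theta>0$ and converges to a limit $y_e\in(y_c(0),y_{\max}(0))$.

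This holds on an explicit interval of entry angles. Evaluate all quantities at $s=0$, and put

$$
\Pi(y,u)=2\int_0^y\Big(\frac{k}{P(z)}+\ell u\Big)dz,\qquad u_e(y)=-\frac{k}{\ell P(y)}.
$$

At constant bank, $y'^2=p_0^2-\Pi(y,u)$, and $u_e(y)$ holds level flight. The function $\Pi(y,u_e(y))$ is strictly increasing. Consequently, if

$$
\Pi(y_c,-1)<p_0^2<\Pi(y_{\max},u_e(y_{\max})), \tag{7}
$$

then $p_0^2=\Pi(y_e,u_e(y_e))$ for some $y_e\in(y_c,y_{\max})$. The constant control $u_e(y_e)$ verifies Assumption 2 in all three models.

For $N=2$, the upper bound in Eq. (7) can be raised to $\Pi(y_{\max},1)$. In the added range, take $y_e$ slightly below $y_{\max}$, pull out there with a constant $u\in(u_e(y_e),1)$, and then switch to level flight. This covers the whole open corridor of Eq. (6), from the lift-down overshoot limit to the lift-up undershoot limit.

Assumptions 1 and 2 are in force from here on.

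### D. Attitude Kinematics

**Lemma 1.**

(i) On admissible trajectories, $|y^{(i)}|\le C$ for $0\le i\le N$.

(ii) Let $\mathcal K$ be a compact subset of $\{y_c(s)<y<y_{\max}(s)\}$. There is $\nu>0$ such that every function $y\in W^{N,\infty}$ with $(y,s)\in\mathcal K$ and $|y'|,\dots,|y^{(N)}|\le\nu$ can be flown, with all control and attitude limits satisfied strictly.

(iii) Two trajectory pieces can be joined at a point of such a function if $y,\dots,y^{(N-1)}$ agree there.

*Proof.* For (i), differentiate Eq. (3) up to $N-2$ times and use the attitude limits.

For (ii), solve Eq. (3) for $u$. The result is within $O(\nu+\delta^2)$ of $-P(y_c)/P(y)$, which lies in a compact subset of $(-1,0)$. The first $N-2$ derivatives of $u$, and hence those of $\sigma=\arccos u$, are $O(\nu+\delta)$.

For (iii), the listed derivatives determine the state, including the attitude state, up to the symmetries $\sigma\mapsto\pm\sigma+2\pi n$. Such a symmetry can be applied to the whole second piece. ∎

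Admissible trajectories exist by Lemma 5 below. Their states and durations are bounded, their constraints are closed, and the control enters linearly and ranges over an interval. The Arzelà–Ascoli theorem and weak-* compactness of the controls therefore show that $\Delta V_{\min}$ is attained and that optimal trajectories exist.

## III. Minimum Total Heat Load Aerocapture

To leading order, the heat absorbed per unit of speed lost is

$$
\varphi(\rho,V)=\frac{q(\rho,V)}{\kappa\rho V^2}.
$$

Let $b(V)$ be the value of $\varrho_x/\varrho$ at the density $\rho_c(V)$, and define

$$
\Gamma(V)=\ell\int_{V_1}^{V}\sqrt{\frac{b(z)}{z^2-V_c^2}}\;dz.
$$

For an exponential atmosphere of scale height $H$, $b=1$ and $\Gamma(V)=\ell\,[\operatorname{arcosh}(V/V_c)-\operatorname{arcosh}(V_1/V_c)]$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, in any of the three attitude models. Let the allowances $A_\delta$ satisfy*

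$$
\delta\ln(V_c/A_\delta)\to\Lambda\in[0,\infty]\qquad\text{as }\delta\to0,
$$

*and define $V_\Lambda\in[V_1,V_0]$ by $\Gamma(V_\Lambda)=\min\{\Lambda,\Gamma(V_0)\}$. Then the optimal heat load converges to*

$$
Q_0(\Lambda)=\int_{V_1}^{V_\Lambda}\varphi(\rho_c(V),V)\,dV+\int_{V_\Lambda}^{V_0}\ \min_{\rho_c(V)\le\rho\le\rho_{\max}(V)}\varphi(\rho,V)\,dV. \tag{8}
$$

The vehicle thus flies at the best density until its speed is $V_\Lambda$, and along the ceiling afterward. Zero allowance corresponds to $\Lambda=\infty$. An allowance of $V_c$ times any fixed power of $H/R$ gives $\Lambda=0$, and so achieves the same limit as unrestricted propellant.

The proof compares all trajectories with one full lift-down trajectory. In scaled variables, $\Gamma$ becomes

$$
\hat\Gamma(s)=\int_s^{s_1}\omega\,ds,\qquad \omega(s)^2=\frac{kP_y}{P^2}\Big|_{y=y_c(s)}=\frac{\ell^2b}{k}.
$$

Here $\omega$ is the growth rate of deviations from the ceiling under full lift down.

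### A. The Reference Trajectory

**Lemma 2.**

(i) Every solution of $z''=G(z,z',\delta\theta)$ on $[\theta_a,\theta_b]$, with $0\le z\le y_M$, satisfies

$$
|z-y_c|\le C\big(\delta^2+e^{-c(\theta-\theta_a)}+e^{-c(\theta_b-\theta)}\big). \tag{9}
$$

(ii) There is such a solution $Z$, on an interval $[0,T]$, with $Z(0)=Z(T)=0$ and $\delta T=S(p_Z)$, where $p_Z=-Z'(T)\ge c$. It satisfies $Z\le y_c+C\delta^2$, and each of its derivatives is bounded independently of $\delta$. On compact subsets of $0<s<s_1$, the difference $Z-y_c$ and each derivative of $Z$ tend uniformly to zero.

*Proof.* The function $\zeta=z-y_c(\delta\theta)$ satisfies $\zeta''=\alpha\zeta+O(\delta^2)$, with $\alpha\ge c_0$. The maximum principle, applied to the right side of Eq. (9) plus or minus $\zeta$, proves (i). If $\zeta\le0$ at both ends, it also gives $\zeta\le C\delta^2$.

For (ii), fix $T\in[s_1/\delta,\,s_1/\delta+1]$. The method of upper and lower solutions [14] states that the problem $Z''=G$, $Z(0)=Z(T)=0$ has a solution in the strip $0\le Z\le y_M$, provided that $G$ is continuous and bounded there and $G(0,0,s)\le0\le G(y_M,0,s)$. Assumption 1 gives these signs.

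The solution is unique by the maximum principle. Bounds on $Z$ and $Z''$ bound $Z'$, independently of the cutoff in Eq. (3). Uniqueness and compactness make $p_Z$ continuous in $T$. Since $s_1\le S(p_Z)\le s_1+C\delta^2$, the intermediate value theorem gives a $T$ with $\delta T=S(p_Z)$.

Near $y=0$, one has $G\le-c$. Hence $0\le Z(T-t)\le p_Zt-ct^2/2$ on a fixed interval of $t$, which proves $p_Z\ge c$. Differentiating the equation bounds the higher derivatives. These bounds, Eq. (9), and interpolation give the last statement. ∎

The trajectory $Z$ need not have the prescribed entry angle. For any trajectory $y$, put $w=y-Z$ and $\Delta p=p_f-p_Z$. Then

$$
w''=\alpha w+\beta w'-B(1+u), \tag{10}
$$

where $\alpha\ge c_0$ and $\beta=O(\delta^2)$ are the averages of $G_y$ and $G_{y'}$ on the segment from $(Z,Z')$ to $(y,y')$.

**Lemma 3.** Every admissible trajectory has $\Delta p\ge0$, $\theta_f\ge T$, and $w\ge0$ on $[0,T]$. Moreover, $w(T)+|w'(T)|\le C\Delta p$.

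*Proof.* By Eq. (4), $\theta_f-T$ has the sign of $\Delta p$ and is $O(\delta|\Delta p|)$. At $\theta_m=\min\{T,\theta_f\}$, therefore,

$$
w=O(\delta|\Delta p|),\qquad w'=-\Delta p\,(1+O(\delta)).
$$

If $\Delta p<0$, then $w(\theta_m)=-Z(\theta_f)\le0$ and $w'(\theta_m)>0$. Since $w(0)=0$, this produces a negative interior minimum, which Eq. (10) excludes. Thus $\Delta p\ge0$ and $w(T)=y(T)\ge0$. The maximum principle now gives $w\ge0$. ∎

### B. The Propellant Cost of Leaving the Ceiling

The next two lemmas give matching exponential bounds.

**Lemma 4.** Let $0<\bar s<s_1$. If a family of admissible trajectories satisfies $\liminf\delta\ln(1/\Delta p)>\hat\Gamma(\bar s)$, then $w\to0$ uniformly on $[\bar s/\delta,T]$.

*Proof.* Choose a smooth $\lambda(s)>\omega(s)$ such that $\lambda^2>1+\sup G_y$ near $s_1$, while $\int_{\bar s}^{s_1}\lambda\,ds$ remains below the given lower limit. Away from $s_1$, $Z\to y_c$. Hence there is a fixed $\nu>0$ such that, on $[\bar s/\delta,T]$, the inequality $w\le\nu$ implies $\alpha\le\lambda^2-\nu$.

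Put $n=\lambda w-w'$. As long as $0\le w\le\nu$, Eq. (10) gives

$$
-n'\le(\lambda-\beta)n+(\alpha-\lambda^2+\beta\lambda-\delta\lambda_s)\,w\le(\lambda-\beta)n.
$$

Integrating backward from $T$ and using Lemma 3,

$$
n\le\varepsilon_\delta:=C\,\Delta p\,\exp\Big(\frac1\delta\int_{\bar s}^{s_1}\lambda\,ds\Big)\to0.
$$

A backward integration of $-w'\le\varepsilon_\delta-\lambda w$ then gives $w\le\max\{w(T),\,\varepsilon_\delta/\min\lambda\}$. This bound tends to zero. Thus $w$ never reaches $\nu$, and the bound holds on the whole interval. ∎

**Lemma 5.** Let $0<\bar s<s_1$ and $\Lambda_1<\hat\Gamma(\bar s)$. Let $Y(s)$ be smooth, with $y_c<Y<y_{\max}$ on $[0,s_1]$ and $Y=y_e$ near $s=0$. For small $\delta$, there are admissible trajectories with $\Delta p\le e^{-\Lambda_1/\delta}$, such that $y\to Y$ pointwise for $0<s<\bar s$ and $y\to y_c$ pointwise for $\bar s<s<s_1$.

The construction is given in the Appendix.

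### C. Proof of Theorem 1

Let $s_\Lambda=\ln(V_0/V_\Lambda)$. Define $\mathcal F(s)$ as the minimum of $F_0(\cdot,s)$ on $[y_c,y_{\max}]$ for $s<s_\Lambda$, and as $F_0(y_c,s)$ for $s>s_\Lambda$. Then $Q_0(\Lambda)=\int_0^{s_1}\mathcal F\,ds$.

*Lower bound.* By Eq. (5), minimizing $\Delta V$ is the same as minimizing $p_f$. Lemma 5, with $\bar s$ arbitrarily small, shows that the least value of $\Delta p$ is at most $\exp(-(\hat\Gamma(0)-o(1))/\delta)$. Under constraint (2), $\Delta p$ exceeds this least value by at most $C\delta^{-2}A_\delta$. Consequently,

$$
\liminf\delta\ln(1/\Delta p)\ge\min\{\Lambda,\hat\Gamma(0)\}=\hat\Gamma(s_\Lambda).
$$

Lemmas 2 and 4 now give $y\to y_c$ at each $s\in(s_\Lambda,s_1)$. At each $s\in(0,s_\Lambda)$, Lemma 3 and the floor give $y_c-o(1)\le y\le y_{\max}+o(1)$. The negative part of $F_0(y,s)-\mathcal F(s)$ therefore tends to zero, boundedly and almost everywhere. This proves $\liminf Q\ge Q_0(\Lambda)$. If $s_\Lambda=0$, then $y\to y_c$ on all of $(0,s_1)$, and the theorem follows.

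*Upper bound.* If $s_\Lambda>0$, take $0<\bar s<s_\Lambda$ and $\Lambda<\Lambda_1<\hat\Gamma(\bar s)$. By Lemma 3 and Eq. (5), the trajectories of Lemma 5 satisfy

$$
\Delta V-\Delta V_{\min}\le C\delta^2e^{-\Lambda_1/\delta}\le A_\delta.
$$

Their heat loads tend to $\int_0^{\bar s}F_0(Y,s)\,ds+\int_{\bar s}^{s_1}F_0(y_c,s)\,ds$.

By uniform continuity, $F_0$ can be minimized to any accuracy by a profile whose relative position $(Y-y_c)/(y_{\max}-y_c)$ is piecewise constant in $(0,1)$. Smoothing this profile, and setting it equal to $y_e$ near $s=0$, changes the integral arbitrarily little. Letting $\bar s\to s_\Lambda$ completes the proof. ∎

The two bounds also show that every family of optimal trajectories satisfies

$$
\int_0^{s_1}|F_0(y,s)-\mathcal F(s)|\,ds\to0. \tag{11}
$$

## IV. Optimal Trajectories with and without Attitude Constraints

Let $\mathcal R$ be the set of speeds in $[V_1,V_0]$ at which $\varphi(\cdot,V)$ has a unique minimizer $\rho_*(V)$ on $[\rho_c,\rho_{\max}]$, with $\rho_c<\rho_*<\rho_{\max}$ and $\varphi_{\rho\rho}>0$ there. This set is relatively open.

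Near compact subsets of $\mathcal R$, the implicit function theorem continues this minimizer to a smooth curve $y_\delta(s)$ on which $\partial_yF_\delta=0$. This curve is called the *ridge*. In the original variables, it is the branch near $\rho_*$ of

$$
\frac{\partial}{\partial r}\Big(\frac{q}{\rho V^3}\Big)\Big|_{\text{fixed energy}}=0. \tag{12}
$$

### A. The Singular Arc

**Theorem 2.** *Under the hypotheses of Theorem 1, let $I$ be a compact interval of positive length in $\mathcal R\cap(V_\Lambda,V_0)$. For all sufficiently small $\delta>0$, every optimal trajectory lies exactly on the ridge while $v\in I$. On this arc,*

$$
\cos\sigma=-\frac{\rho_c(v)}{\rho_*(v)}+O(\delta^2). \tag{13}
$$

*Proof.* Regard $I$ as an interval of $s$. Choose a compact interval $I_1$ of the same kind that contains $I$ in its interior. Put $e=y-y_\delta$.

On $I_1$, admissible trajectories satisfy $y_c-o(1)\le y\le y_{\max}+o(1)$ uniformly. Uniqueness and nondegeneracy of the minimizer then give

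$$
c\,e^2\le F_\delta(y,s)-F_\delta(y_\delta,s)\le C\,e^2. \tag{14}
$$

By Eq. (11), $\int_{I_1}e^2\,ds\to0$, uniformly over optimal trajectories. By Lemma 1, $|e^{(N)}|\le C$. Measure the distance of the full state from the ridge by

$$
M(\theta)=\max_{0\le i<N}|e^{(i)}(\theta)|^{1/(N-i)}.
$$

*Step 1: small cost forces a small distance.* There is $c_1>0$ such that, on any $\theta$-interval $J$ of length $\eta$,

$$
\int_Je^2\,d\theta\le c_1\eta^{2N+1}\quad\Longrightarrow\quad M\le\eta/2\ \text{ on }J. \tag{15}
$$

To see this, apply to $f(t)=\eta^{-N}e(\min J+\eta t)$ the interpolation inequality on $[0,1]$,

$$
\max_{i<N}\|f^{(i)}\|_\infty\le\epsilon\|f^{(N)}\|_\infty+C_\epsilon\|f\|_{L^2}.
$$

Choose first $\epsilon$ and then $c_1$ so that the right side is at most $2^{-N}$.

*Step 2: small distances at two points force a small cost between them.* There are $\eta_0,C_1>0$ such that, on an optimal trajectory,

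$$
M(\theta_a),M(\theta_b)\le\eta\le\eta_0,\quad \theta_b-\theta_a\ge2\quad\Longrightarrow\quad\int_{\theta_a}^{\theta_b}e^2\,d\theta\le C_1\eta^{2N+1}. \tag{16}
$$

Let $\mathcal T$ be the Taylor polynomial of $e$ at $\theta_a$, of degree $N-1$. Let $\chi$ be a fixed smooth function on $[0,1]$, equal to one near $0$ and to zero near $1$. For $K\ge1$, define on $[\theta_a,\theta_a+K\eta]$

$$
\hat e(\theta)=\chi\Big(\frac{\theta-\theta_a}{K\eta}\Big)\mathcal T(\theta).
$$

Since $|e^{(i)}(\theta_a)|\le\eta^{N-i}$ for $i<N$, the product rule gives

$$
|\hat e^{(i)}|\le CK^{-1}(K\eta)^{N-i},\qquad 0\le i\le N,
$$

with $C$ independent of $K$. Fix $K$ so that $C/K\le\nu/2$, where $\nu$ comes from Lemma 1 for a compact neighborhood of the ridge. Then take $\eta_0\le1/K$ small enough that $y_\delta+\hat e$ stays in that neighborhood.

Repeat the construction backward from $\theta_b$, and set $\hat e=0$ in between. By Lemma 1, replacing $y$ with $y_\delta+\hat e$ on $[\theta_a,\theta_b]$ gives an admissible trajectory. Its exit state, and hence its $\Delta V$, is unchanged. Optimality and Eq. (14) give $\int e^2\le C\int\hat e^2\le C_1\eta^{2N+1}$.

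*Step 3: iteration.* Fix an integer $L>C_1/c_1$. Suppose that the hypothesis of Eq. (16) holds and that $\theta_b-\theta_a\ge2L\eta+2$. Among the first $L$ consecutive intervals of length $\eta$ in $[\theta_a,\theta_b]$, one satisfies the hypothesis of Eq. (15). So does one of the last $L$. Each endpoint can therefore be moved inward by at most $L\eta$, to a point where $M\le\eta/2$.

Each component of $I_1\setminus I$ has $\theta$-length of order $1/\delta$, whereas $\int e^2\,d\theta=o(1/\delta)$. By Eq. (15), the outer half of each component contains a point where $M\le\eta_0$. Start the iteration from these two points.

Over all steps, each endpoint moves by at most $2L\eta_0$, so for small $\delta$ neither reaches $I$. Equation (16) bounds the integral of $e^2$ over $I$ by $C_1(2^{-n}\eta_0)^{2N+1}$ for every $n$. Hence $e=0$ on $I$. Substituting $y=y_\delta(\delta\theta)$ in Eq. (3) gives Eq. (13). ∎

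### B. Chattering

Define the normalized control by $U=\cos\sigma$ if $N=2$, and by $U=t_H^2\ddot\sigma/\Omega_2$ if $N=4$. The control *chatters* at a point if intervals with $U=1$ and intervals with $U=-1$ both accumulate there.

**Theorem 3.** *In Theorem 2, let $N=2$ or $N=4$. For all sufficiently small $\delta>0$ and every optimal trajectory, the maximal ridge arc containing $I$ has the following properties.*

*(a) If $[V_\Lambda,\max I]\subset\mathcal R$, the control chatters at the end of the arc.*

*(b) If $[\min I,V_0]\subset\mathcal R$, the control chatters at the beginning of the arc.*

*Proof.* In case (a), the ridge extends slightly beyond $s_\Lambda$ and remains strictly between ceiling and floor. The trajectory must leave it within this extension. If $s_\Lambda<s_1$, this is because $y\to y_c$ for $s>s_\Lambda$. If $s_\Lambda=s_1$, it is because the flight ends at $y=0$. Let $\theta_*$ be the last point of the arc.

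By Lemma 1 and continuity, no state constraint is active near $\theta_*$. This includes the rate limit when $N=4$. In that model $\sin\sigma\ne0$ near $\theta_*$, so in both models $(e,\dots,e^{(N-1)})$ are local state coordinates. The dynamics read

$$
e^{(N)}=f+gU,\qquad |U|\le1,
$$

where $f$ and $g$ are smooth functions of the state and of $\theta$. Explicitly, $g=-B$ for $N=2$, and $g=B\Omega_2j^{-2}\sin\sigma$ for $N=4$. Reversing the sign of $U$ if necessary, assume $g>0$. The ridge is flown with $|U|<1$, so $|f|<g$ nearby.

The piece of trajectory around $\theta_*$ minimizes $\int F_\delta\,d\theta$ among nearby pieces with the same endpoint states. Pontryagin's principle [15] gives a constant $\psi_Q\ge0$ and absolutely continuous co-states $\psi_0,\dots,\psi_{N-1}$, not all zero, such that

$$
\psi_0'=-\psi_Q\,\partial_yF_\delta-a_0\psi_{N-1},\qquad \psi_i'=-\psi_{i-1}-a_i\psi_{N-1}\quad(1\le i<N). \tag{17}
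$$

The coefficients $a_i=\partial(f+gU)/\partial e^{(i)}$ are bounded, and $U=-\operatorname{sign}\psi_{N-1}$ wherever $\psi_{N-1}\ne0$.

On the ridge, $\psi_{N-1}=0$, and Eq. (17) makes all the co-states vanish. Thus $\psi_Q$ can be normalized to one. For $\theta$ slightly above $\theta_*$, variation of constants gives

$$
\psi_{N-1}(\theta)=(-1)^N\int_{\theta_*}^{\theta}\frac{(\theta-t)^{N-1}}{(N-1)!}\big(1+O(\theta-t)\big)\,\partial_yF_\delta(y(t),\delta t)\,dt. \tag{18}
$$

The kernel has this form because, in the Picard series of Eq. (17), passing from $\psi_0$ to $\psi_{N-1}$ takes at least $N-1$ integrations. Near the ridge, $\partial_yF_\delta$ has the sign of $e$.

Suppose that $\psi_{N-1}\le0$ on a right neighborhood of $\theta_*$. Where it is negative, $e^{(N)}=f+g>0$. On its zero set, use the fact that the derivative of an absolutely continuous function vanishes almost everywhere on the zero set of that function. Equation (17) gives in turn $\psi_{N-2}=\dots=\psi_0=0$, then $e=0$, and then $e'=\dots=e^{(N)}=0$, almost everywhere on that set.

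Hence $e^{(N)}\ge0$ almost everywhere on the neighborhood, and $e$ is nonnegative and nondecreasing. By maximality of the arc, $e>0$ for $\theta>\theta_*$. Since $N$ is even, Eq. (18) gives $\psi_{N-1}>0$, a contradiction.

The supposition $\psi_{N-1}\ge0$ fails in the same way. The continuous function $\psi_{N-1}$ therefore takes both signs arbitrarily close to $\theta_*$, which proves (a).

In case (b), the ridge extends to $s=0$, where the trajectory is at $y=0$. The arc thus begins at some $\theta_*>0$, and the same argument applies with $\theta$ reversed. ∎

For $N=3$, the sign in Eq. (18) gives no contradiction, and no claim about chattering is made.

## V. Results for Convective and Radiative Heating

Consider the heat flux

$$
q=q_{\rm conv}+q_{\rm rad}=\rho^{m_1}f_1(V)+\rho^{m_2}f_2(V),\qquad m_1<1<m_2,
$$

with $f_1,f_2$ smooth and positive.

### A. The Optimal Flux Ratio

The function $\varphi(\cdot,V)$ has a single critical point on $(0,\infty)$, again denoted by $\rho_*$. It is a nondegenerate minimum, characterized by

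$$
\frac{q_{\rm rad}}{q_{\rm conv}}=\frac{1-m_1}{m_2-1}. \tag{19}
$$

This ratio depends only on the two density exponents. For $m_1=1/2$, it equals $2.27$ when $m_2=1.22$, the main density exponent of Tauber and Sutton [16]. It equals $0.83$ when $m_2=1.6$.

If $f_i\propto V^{n_i}$, Eq. (12) gives the exact law on the singular arc:

$$
\frac{q_{\rm rad}}{q_{\rm conv}}=\frac{1-m_1-(n_1-3)\epsilon_H}{m_2-1+(n_2-3)\epsilon_H},\qquad \epsilon_H=\frac{\mu}{r^2V^2}\,\frac{\rho}{|d\rho/dr|}=O(H/R).
$$

Table 1 collects the possible cases. The first and last rows follow from Eq. (11) and uniqueness of the minimizer.

**Table 1. Optimal flight at speeds between $V_\Lambda$ and $V_0$, as $\delta\to0$.**

| Position of $\rho_*$ | Optimal density | Sense of the statement |
|---|---|---|
| $\rho_*\le\rho_c$ | ceiling | convergence in measure |
| $\rho_c<\rho_*<\rho_{\max}$ | ridge | exact on compact speed intervals |
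| $\rho_*\ge\rho_{\max}$ | floor | convergence in measure |

Both parts of Theorem 3 apply to an open set of missions. Given the heat flux and the speed range, choose $\ell$ or $\kappa$ large enough that $\rho_c<\rho_*$, and choose $\rho_{\max}>\rho_*$. Place the interface so that Assumption 1 holds, take $p_0$ as in Eq. (7), and let $\Lambda<\Gamma(V_0)$.

### B. Comparison with Bang-Bang Flight

**Corollary.** *Let $N=2$. Every admissible trajectory made of $n$ arcs of full lift up or full lift down satisfies $|Q-Q_0(\infty)|\le Cn\delta$.*

*Proof.* On a lift-up arc, Eq. (3) gives $y''\le-\ell/2$. Since $y'$ is bounded, the arc has $s$-length $O(\delta)$. On a lift-down arc, Eq. (9) gives $\int|y-y_c|\,ds=O(\delta)$. Sum over the arcs, and use the Lipschitz continuity of $F_0$. ∎

Thus a bang-bang profile with a bounded number of switches has the same limiting heat load as the minimum-$\Delta V$ trajectory. To save a fixed amount of heat by bang-bang flight, at least $c\sqrt{R/H}$ switches are needed.

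By Eq. (8), such a saving is available if and only if $q_{\rm rad}/q_{\rm conv}$ falls below the value (19) somewhere on the ceiling. Agreement between minimum heat load and minimum $\Delta V$, found in [4] for radiation alone, therefore persists in the limit exactly when the ratio stays at or above that value down to the exit speed. A high entry speed does not ensure this, because $\rho_c$, and with it the ratio, tends to zero as $V\to V_c$.

With $\xi=\rho_*/\rho_c$, the penalty for flying the ceiling at a speed in $\mathcal R$ is

$$
\frac{\varphi(\rho_c,V)}{\varphi(\rho_*,V)}=\frac{(m_2-1)\,\xi^{1-m_1}+(1-m_1)\,\xi^{1-m_2}}{m_2-m_1}.
$$

For $m_1=1/2$, $m_2=1.6$, and $\xi=4$, it equals $1.29$. Since $\xi$ is proportional to $\ell$, the penalty grows without bound with the lift-to-drag ratio.

## VI. Conclusions

For a single supercircular pass at a nonrotating planet, under Assumptions 1 and 2, the trade-off between heat load and propellant converges to Eq. (8) as $H/R\to0$. The limit holds for every smooth heat flux and is the same in the three attitude models.

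When convection and radiation balance inside the corridor, and the allowance does not force flight along the ceiling, the optimum is not a single-switch trajectory. For small $H/R$, every global optimum contains an exact singular arc with a nearly constant ratio of radiative to convective flux. Where the arc ends inside the corridor, the control chatters if banking is instantaneous. A limit on bank acceleration transfers the chattering to that acceleration. The smooth trajectories of the Appendix approach the same limiting heat load without chattering.

The proofs give no explicit threshold on $H/R$. The length of the singular arc and the saving for a particular vehicle therefore remain to be evaluated numerically. Planetary rotation, inclination targeting, and uncertainty are not treated.

## Appendix

This appendix proves Lemma 5.

**Main arc.** Choose a smooth $\lambda(s)$ with $0\le\lambda<\omega$ and $\int_0^{s_1}\lambda\,ds>\Lambda_1$. Require it to vanish on $[0,\bar s]$ and near $s_1$, and to be positive immediately to the right of $\bar s$. Extend $Y$ smoothly beyond $s_1$, and continue $Z$ as a solution for a short fixed interval beyond $T$. For a parameter $\tau\in[0,1]$, define

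$$
h=(Y-y_c)\exp\Big(-\frac1\delta\int_0^s\lambda\Big),\qquad E=e^{\theta-T-\tau},\qquad w=h(1-E),\qquad y=Z+w.
$$

This formula is used for $s\ge s_a$, where $0<2s_a<\bar s$ and $Y=y_e$ on $[0,2s_a]$. By Lemma 2, it has the required pointwise limits. It also satisfies $y\le Y+C\delta^2$, so it respects the floor.

For every $\eta>0$, $h\to0$ uniformly on $s\ge\bar s+\eta$. Since $\lambda$ is continuous and vanishes up to $\bar s$, it follows that $\lambda\sqrt h\to0$ uniformly.

**Exit.** Put $h_1=h(T)$, which is exponentially small. For $\theta<T$ one has $y>0$. Moreover, $y(T)=h_1(1-e^{-\tau})$, and $y'\le-c$ near $T$. Hence $y$ has a first zero $\theta_f=T+O(h_1)$, which depends continuously on $\tau$, and $\Delta p=O(h_1)$. At this zero $Z\le0$, so $w\ge0$. Therefore $0<E\le1$ throughout the flight.

For $\tau=0$, one has $\theta_f=T$ and $p_f=p_Z+h_1$, so $\delta\theta_f<S(p_f)$. For $\tau=1$, one has $\delta(\theta_f-T)\ge c\delta h_1$, whereas $|S(p_f)-S(p_Z)|\le C\delta^2h_1$. Thus $\delta\theta_f>S(p_f)$. Some intermediate $\tau$ satisfies Eq. (4) exactly, and for small $\delta$,

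$$
\Delta p\le Ch_1\le e^{-\Lambda_1/\delta}.
$$

**Bank angle.** Define $u$ by Eq. (10). One has $h'/h=-\lambda+O(\delta)$ and $h''/h=\lambda^2+O(\delta)$. The product $\lambda E$ is exponentially small, because $\lambda$ vanishes near $s_1$. Hence

$$
B(1+u)=\alpha w+\beta w'-w''=hm,\qquad m=(\alpha-\lambda^2)(1-E)+E+O(\delta).
$$

Where $\lambda^2\le c_0/2$, one has $\alpha-\lambda^2\ge c_0/2$. The other values of $s$ lie in a compact subset of $(\bar s,s_1)$. There $w\to0$ and $Z\to y_c$, so $\alpha\to\omega^2>\lambda^2$ uniformly. It follows that $c\le m\le C$, and $u>-1$.

Near $s_1$, $h\to0$, so $u\to-1$. Away from $s_1$, $y''\to0$ uniformly, and Eq. (3) gives $u<0$. Thus $-1<u<0$ throughout, and a smooth bank angle is defined by

$$
\sigma=\pi-2\arcsin\sqrt{\frac{hm}{2B}}.
$$

The first two derivatives of $m$ and $B$ along the arc are bounded. Away from $s_1$ they are $O(\lambda)+o(1)$, by Lemma 2 and the formula for $h$. Consequently, $|\sigma'|+|\sigma''|$ is $O(\sqrt h)$ near $s_1$, and $O(\lambda\sqrt h)+o(1)$ elsewhere. Both bounds tend uniformly to zero. Since $t_H\dot\sigma=j\sigma'$ and $t_H^2\ddot\sigma=j(j\sigma')'$, with $j$ and $j'$ bounded, all attitude limits hold for small $\delta$.

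**Entry.** The solution in Assumption 2 converges to $y_e$ at constant bank, so its derivatives tend to zero. Choose $\theta_0$ so large that, on $[\theta_0-1,\theta_0+2]$, the bank is constant and the solution is as close to $y_e$ in $C^4$ as is needed below.

Apply the same bank history, as a function of $t/t_H$, to the exact equations. By continuous dependence, the resulting trajectory converges to that of Eq. (6), in $C^1$ on $[0,\theta_0+1]$ and in $C^4$ on $[\theta_0,\theta_0+1]$. For small $\delta$, it therefore stays below the interface and respects the floor.

On $[\theta_0,\theta_0+1]$, blend this trajectory into the constant $y_e$ with a fixed smooth cutoff. Hold $y=y_e$ until $s=s_a$. On the next unit interval of $\theta$, blend $y_e$ into the main arc, which converges to $y_e$ in $C^4$ there. Lemma 1 shows that these pieces can be flown and joined. The resulting trajectory is admissible and has the stated properties. ∎
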